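# NETS, BRACKETS AND OPTIMAL ESTIMATION OF THE BAYES SET

Claude

*Autonomous unpublished manuscript*

Fast rates in classification are usually derived from a bound on the entropy with bracketing of a class of sets, although the classifiers that attain them use only nets. We ask whether the brackets have any statistical meaning, and show that they do when the aim is to recover the Bayes set in measure. Given the margin parameter $\kappa$ and the exponents $\rho$ and $\sigma$ of the metric entropy and of the entropy with bracketing, we find the worst-case minimax rate up to constants. For $\rho>1$ it is $n^{-1/\beta}$, where $\beta=\min\{2\kappa+\sigma-1,\kappa(1+\rho)\}$. The effect is present in classical models. Boundaries with $\gamma$ derivatives in $L_p$ have $\rho=(d-1)/\gamma$ for every $p$, yet $\beta=1+\rho+(\kappa-1)\max(2,\rho/p)$, and sets of bounded perimeter have $\beta=\kappa d$, in both cases up to logarithmic factors. All these rates are attained adaptively by a procedure that corrects an arbitrary classifier and, with high probability, does not increase its misclassification error.

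*Key words and phrases.* Classification, set estimation, margin, entropy with bracketing, Besov classes, perimeter, optimal rates, aggregation.

**1. Introduction.** Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with values in $\mathbf R^d\times\{0,1\}$. Write $\pi$ for the law of the pair, $P_X$ for the law of $X$, and $f(x)=2P(Y=1|X=x)-1$. A Borel set $G$ is identified with the classifier that predicts 1 on $G$ and 0 elsewhere. Its misclassification error $R(G)$ is smallest at the *Bayes set* $G^*=\{f\ge0\}$. The discrepancy between $G$ and $G^*$ can be measured by

$$\mathcal E(G)=R(G)-R(G^*)=\int_{G\triangle G^*}|f|\,dP_X\qquad\text{or by}\qquad d_\triangle(G,G^*)=P_X(G\triangle G^*).$$

The excess risk $\mathcal E$ is suited to prediction. The distance $d_\triangle$ is the relevant one when the set itself is of interest, as in edge estimation [Korostelev and Tsybakov (1993)], or when $Y$ is a corrupted version of the true label $I(X\in G^*)$.

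Tsybakov (2004) assumes the margin condition $\mathcal E(G)\ge c_0d_\triangle^\kappa(G,G^*)$, and that $G^*$ lies in a class whose $\varepsilon$-entropy with bracketing is $O(\varepsilon^{-\rho})$ with $\rho<1$. He shows that empirical risk minimization (ERM) over a net has excess risk $O(n^{-\kappa/(2\kappa+\rho-1)})$. In the distance $d_\triangle$ this gives the optimal rate

$$n^{-1/(2\kappa+\rho-1)}.\tag{1}$$

The brackets occur in the assumption, but not in the classifier, and they look like a technical device. Indeed, chaining along fixed finite nets bounds the excess risk in terms of the ordinary metric entropy [cf. Audibert (2004)]. It is also the metric entropy that determines minimax rates in density estimation and regression [Birgé (1983), Yang and Barron (1999)]. Our question is whether this impression is correct: *can two classes with the same metric entropy have different optimal rates because only one of them is covered by few brackets?*

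The case to examine is $\rho\ge1$, which includes boundaries with $\gamma$ derivatives as soon as $d\ge\gamma+1$. The chaining bounds for the excess risk [Mammen and Tsybakov (1999), Audibert (2004)], combined with the margin condition, give in $d_\triangle$ the rate

$$\tau_n=\begin{cases}n^{-1/(2\kappa+\rho-1)},&\rho<1,\\ (n^{-1/2}\log n)^{1/\kappa},&\rho=1,\\ n^{-1/(\kappa(1+\rho))},&\rho>1.\end{cases}\tag{2}$$

The lower bound of Mammen and Tsybakov (1999) is (1) for all $\rho$, and it is polynomially smaller than (2) when $\kappa>1$ and $\rho>1$. Tsybakov and van de Geer (2005) attain (1) for all $\rho$, up to logarithms, for boundaries that can be approximated in sup-norm and under an additional upper bound on the excess risk. Han (2021) shows that ERM is optimal for $\rho>1$ if $\kappa=1$. The gap between (1) and (2) resembles the one found by Birgé and Massart (1993) for minimum contrast estimators, which is due to the estimator and not to the problem.

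We show that here the gap can be due to the problem. Under a condition on the metric entropy alone, all three lines of (2) are unimprovable, including the logarithm, and we determine exactly how much a condition on brackets adds. We then find the optimal exponents for two classical models where the entropy with bracketing can be infinite: boundaries that are smooth in $L_p$, and sets of bounded perimeter. For the first model the optimal rate is in general neither (1) nor (2). The upper bounds follow from one oracle inequality, in which $G^*$ is approximated by brackets that need not contain it.

**2. Results for a known class.** Let $\lambda$ be Lebesgue measure on $[0,1]^d$. Fix $\kappa>1$, $0<c_0\le1/2$ and $q_0\ge1$.

(A1) Assumption on the margin. $\mathcal E(G)\ge c_0d_\triangle^\kappa(G,G^*)$ for all Borel sets $G$.

(A2) Assumption on the design. $P_X\le q_0\lambda$.

For a class $\mathcal G$ of Borel subsets of $[0,1]^d$, let $\mathcal P(\mathcal G,\kappa)$ consist of all $\pi$ that satisfy (A1), (A2) and $G^*\in\mathcal G$. Put

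$$M_n(\mathcal G,\kappa)=\inf_{\hat G_n}\ \sup_{\pi\in\mathcal P(\mathcal G,\kappa)}E\,d_\triangle(\hat G_n,G^*),$$

where the infimum is over all estimators. All our lower bounds hold already for $P_X=\lambda$.

DEFINITION 1. A *bracket* is a pair of Borel sets $G^L\subseteq G^U$. It contains $G$ if $G^L\subseteq G\subseteq G^U$, and its width is $\lambda(G^U\setminus G^L)$. We denote by $H_B(\varepsilon)$ the logarithm of the least number of brackets of width at most $\varepsilon$ needed to contain all members of $\mathcal G$. We denote by $H(\varepsilon)$ the logarithm of the least size of an $\varepsilon$-net on $\mathcal G$ for the distance $\lambda(G\triangle G')$. The net need not lie in $\mathcal G$.

DEFINITION 2. Let $0<\rho\le\sigma\le\infty$, $\rho<\infty$. The class $\mathcal G$ has *complexity bounds* $(\rho,\sigma)$ if, for some $A$ and all $0<\varepsilon\le1$,

$$H(\varepsilon)\le A\varepsilon^{-\rho},\qquad H_B(\varepsilon)\le A\varepsilon^{-\sigma}.$$

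For $\sigma=\infty$ the second condition is omitted.

THEOREM 1. *Let $\psi_n=\min\{n^{-1/(2\kappa+\sigma-1)},\tau_n\}$, with $\psi_n=\tau_n$ if $\sigma=\infty$.*

(i) *Every class with complexity bounds $(\rho,\sigma)$ satisfies $M_n(\mathcal G,\kappa)\le C\psi_n$ for $n\ge2$, where $C$ depends on the class only through $A,\rho,\sigma$.*

(ii) *There is a class with complexity bounds $(\rho,\sigma)$ such that $\liminf_{n\to\infty}M_n(\mathcal G,\kappa)/\psi_n>0$.*

The class in (ii) is built for the purpose. We next consider familiar ones. Let $d\ge2$, $m=d-1$, $\gamma>0$, $1\le p<\infty$, $L>0$ and $l=\lfloor\gamma\rfloor+1$. Let $\Sigma_p(\gamma,L)$ be the Nikolskii–Besov class of Borel functions $b:[0,1]^m\to[0,1]$ whose $L_p$ modulus of smoothness of order $l$ satisfies $\omega_l(b,t)_p\le Lt^\gamma$ for all $t>0$. Define the boundary fragments

$$G_b=\{(u,x_d)\in[0,1]^d:x_d<b(u)\},\qquad\mathcal G_{\gamma,p}=\{G_b:b\in\Sigma_p(\gamma,L)\}.$$

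For every $p$ this class has $H(\varepsilon)\asymp\varepsilon^{-m/\gamma}$ as $\varepsilon\to0$.

THEOREM 2. *Let $\rho=(d-1)/\gamma$ and*

$$\beta=1+\rho+(\kappa-1)\max(2,\rho/p).$$

*If $p>\rho/2$, then $M_n(\mathcal G_{\gamma,p},\kappa)\asymp n^{-1/\beta}$. If $p\le\rho/2$, then for some $C$ and all large $n$,*

$$(\log n)^{-C}n^{-1/\beta}\le M_n(\mathcal G_{\gamma,p},\kappa)\le(\log n)^Cn^{-1/\beta}.$$

Let $\mathcal G_{\rm per}$ be the class of Borel subsets of $[0,1]^d$, $d\ge2$, whose De Giorgi perimeter in $(0,1)^d$ is at most $L$.

THEOREM 3. *For some $C$ and all large $n$,*

$$(\log n)^{-C}n^{-1/(\kappa d)}\le M_n(\mathcal G_{\rm per},\kappa)\le(\log n)^Cn^{-1/(\kappa d)}.$$

REMARKS. (i) In Theorem 1 the brackets are irrelevant for $\rho<1$. For $\rho>1$ they improve the rate precisely when $\sigma<1+\kappa(\rho-1)$, and in that range the rate does not depend on $\rho$.

(ii) For $p<\rho$, any finite set of points of $[0,1)^d$ lies in a member of $\mathcal G_{\gamma,p}$ of arbitrarily small measure, made of thin spikes. Hence $H_B(\varepsilon)=\infty$ for all $\varepsilon<1$, and Theorem 1 gives only $\tau_n$. The true rate is always polynomially faster. It equals the Hölder rate (1) for $p>\rho/2$, and is polynomially slower than (1) for $p<\rho/2$.

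(iii) Consider the sets whose boundary meets at most $L2^{j(d-1)}$ dyadic cubes of side $2^{-j}$, for every $j$ [cf. Scott and Nowak (2006)]. Coding the tree of these cubes gives $\sigma=d-1$, so the rate $n^{-1/(2\kappa+d-2)}$ is attainable. The class $\mathcal G_{\rm per}$ has the same metric entropy up to a logarithm. Thus two usual ways of bounding the area of a boundary lead to different rates. For $d=10$ and $\kappa=2$ they give $n^{-1/12}$ and $n^{-1/20}$.

Even when good brackets exist, ERM does not take advantage of them.

PROPOSITION 1. *Let $\rho>1$. There are $A,c>0$ such that, for every large $n$, some finite class $\mathcal G$ with $H_B(\varepsilon)\le A\varepsilon^{-\rho}$ has the following property. For every nonempty $\mathcal N\subseteq\mathcal G$, any minimizer $\hat G_n$ of the empirical risk over $\mathcal N$ satisfies*

$$\sup_{\pi\in\mathcal P(\mathcal G,\kappa)}E\,d_\triangle(\hat G_n,G^*)\ge c\tau_n.$$

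**3. Aggregation.** We identify a bracket with the function $B$ equal to $1$ on $G^L$, to $0$ on $G^U\setminus G^L$ and to $-1$ outside $G^U$. A set is a bracket that never vanishes, and $g^*$ denotes the function corresponding to $G^*$.

Let $\mathcal B$ be a finite list of brackets, with weights $\ell(B)$ such that

$$\sum_{B\in\mathcal B}e^{-\ell(B)}\le\alpha\le1/2,$$

and put $t(B)=\ell(B)/n$. Let $\tilde G$ be an initial classifier, nonrandom or computed from an independent sample; one may take $\tilde G=\varnothing$. Denote its function by $\tilde g$, and set $t(\tilde g)=0$. Let $\mathcal B'$ be the list $\mathcal B$ with $\tilde g$ appended.

Two brackets will be compared only where they contradict each other. With $\xi_i=2Y_i-1$ and $P_n$ the empirical measure of the $X_i$, define

$$D_n(B,B')=P_n(BB'=-1),\qquad\Gamma_n(B,B')=\frac1n\sum_{i=1}^n\xi_iB(X_i)I\big(B(X_i)B'(X_i)=-1\big).$$

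A *chain* is a sequence $B_0,\dots,B_K$ in $\mathcal B$, where $K\ge0$. For a chain we write $t_j=\max_{i\le j}t(B_i)$. Define the thresholds $T_{\tilde g}\equiv0$ and

$$T_B(u)=45\inf\Big\{\sqrt{t_0u}+t_0+\sum_{j=1}^K\Big(\sqrt{t_jP_n(B_j\ne B_{j-1})}+t_j\Big)\Big\},\qquad B\in\mathcal B,$$

where the infimum is over all chains ending at $B$. We say that $B$ *beats* $B'$ if

$$\Gamma_n(B,B')>T_B(D_n(B,B'))-T_{B'}(D_n(B,B')).$$

Both sides are antisymmetric, so two brackets cannot beat each other. Let ${\rm rad}(B)$ be the largest of the numbers $P_n(B=0)$, $t(B)$ and $D_n(B,B')$, where $B'$ runs over the members of $\mathcal B'$ that $B$ does not beat. Let $\hat B$ minimize ${\rm rad}(B)$ over $\mathcal B$.

The estimator $G_n^*$ is now defined as follows. If $\hat B$ beats $\tilde g$, it agrees with $\hat B$ on $\{\hat B\ne0\}$ and with $\tilde G$ elsewhere. Otherwise $G_n^*=\tilde G$.

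To state its properties, put

$$\varphi(h)=P_X(|f|<h),\qquad e(B)=\int_{\{B=-g^*\}}|f|\,dP_X.$$

THEOREM 4. *There is an absolute constant $C$ such that, for every distribution $\pi$, the following holds with probability at least $1-\alpha$. We have $R(G_n^*)\le R(\tilde G)$, and for all $0<h\le1$ and all chains $B_0,\dots,B_K$,*

$$d_\triangle(G_n^*,G^*)\le C\Big[\varphi(h)+P_X(B_K=0)+\frac{e(B_K)}h+\frac{t_0}{h^2}+\frac Vh\Big],\tag{3}$$

*where $V=\sum_{j=1}^K\big(\sqrt{t_jP_X(B_j\ne B_{j-1})}+t_j\big)$.*

COROLLARY 1. *Let $\mathcal G_1,\dots,\mathcal G_N$ be classes of the types considered in Theorems 1–3, where $N\le n^{a_0}$ for a fixed $a_0$. There is a weighted list $\mathcal B$, not depending on $\kappa,c_0,q_0$, such that $G_n^*$ attains the upper bound of the respective theorem on $\mathcal P(\mathcal G_j,\kappa)$ for all $j$ and all $\kappa>1$. Moreover, $E\,R(G_n^*)\le E\,R(\tilde G)+1/n$ for every $\pi$.*

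REMARKS. (i) The classes need not be nested, and adaptation costs only a constant factor. Take for $\tilde G$ a classifier with optimal excess risk, computed from half of the data [for adaptive ones see Tsybakov (2004), Koltchinskii (2006) and Lecué (2007)]. Then one classifier has both guarantees.

(ii) Selecting a candidate by its greatest distance to an unbeaten rival is the principle of the T-estimators of Birgé (2006). Pairwise comparisons with thresholds depending on an empirical distance are used by Tsybakov (2004) and, with chaining, by Audibert (2004). Treating regions of disagreement separately is an idea found in Bousquet and Zhivotovskiy (2021) and Hanneke, Wang and Xu (2026). Overwriting a classifier where a rival is shown to do better appears in Globus-Harris, Kearns and Roth (2022).

**4. Discussion.** We first explain the slow rates. Suppose that $f=h$ on most of a region of measure $\delta$, with $h$ small. If $G^*$ has holes of total measure about $h\delta$ in this region, and the labels in the holes are nearly noiseless, then the holes cancel the signal. If they cannot be located, the whole region is lost. A net at scale $\delta$ ignores the holes, whereas a narrow bracket confines them to a set that can be discarded. Accordingly, up to logarithms, the sample size needed for accuracy $\delta$ is $\delta^{-(1+\rho)}h^{-s}$ with $h\asymp\delta^{\kappa-1}$. Here $s=2$ for Hölder boundaries, $s=\max(2,\rho/p)$ for Besov boundaries, and $s=1+\rho=d$ for bounded perimeter.

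One consequence is that making some labels more reliable can make estimation harder. Let $G^*\in\mathcal G_{\rm per}$ and $P_X=\lambda$. If $|f|\equiv h_n$, then (3) with $K=0$ shows that $G^*$ can be estimated consistently whenever $nh_n^2/\log n\to\infty$. If we know only that $|f|\ge h_n$, no estimator is uniformly consistent for $h_n=n^{-1/d}\log^{-4}n$; see the end of the proof of Theorem 3. For $d\ge3$ these levels are polynomially far apart. Moitra, Perry and Wein (2016) found a related effect in community detection.

Second, Tsybakov (2004) closes by noting that classification lacks an additive bias–variance decomposition, and by calling for an approximation theory for sets. For the distance $d_\triangle$, inequality (3) is an additive bound of this kind, with bias $P_X(B=0)+e(B)/h$. The approximation problem is thus to abstain on a set of measure $\delta$ and to err on a set of measure $h\delta$. Nets and brackets are its two extreme solutions. By Theorem 2, intermediate solutions can be better than both.

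Some questions remain open. We have not found the powers of the logarithm in Theorem 3, or in Theorem 2 for $p\le\rho/2$. We do not claim that (3) is sharp for every class. Finally, $G_n^*$ is defined by an exhaustive search and is not meant as a practical algorithm.

**5. Proofs of the theorems.** Below, $c$ and $C$ are positive constants that do not depend on $n$ or $\pi$. Except in the proof of Theorem 4, $n$ is assumed large. The lemmas are proved in Section 6, and the standard facts (F1)–(F4) are stated in the Appendix.

PROOF OF THEOREM 4. We condition on $\tilde G$. Let $D$ and $\Gamma$ be the expectations of $D_n$ and $\Gamma_n$.

LEMMA 1. *With probability at least $1-\alpha$, the following holds for all $B,B'\in\mathcal B'$.*

(a) *If $F$ is one of the sets $\{B=0\}$, $\{B\ne B'\}$, $\{BB'=-1\}$ and $t=\max(t(B),t(B'))$, then $P_X(F)\le2P_n(F)+30t$ and $P_n(F)\le2P_X(F)+30t$.*

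(b) *$|\Gamma_n(B,B')-\Gamma(B,B')|\le\frac23[T_B(u)+T_{B'}(u)]$, where $u=D_n(B,B')$.*

We work on this event. Fix $h$ and a chain, write $B=B_K$, and let $\Delta$ be the expression in square brackets in (3). Note that $t(B)\le t_0+V\le\Delta$. By (a),

$$T_B(u)\le C(\sqrt{t_0u}+t_0+V)\le hu/8+Ch\Delta.\tag{4}$$

Take $B'\in\mathcal B'$ and $u=D_n(B,B')$. Then

$$\Gamma(B,B')\ge\int_{\{BB'=-1\}}|f|\,dP_X-2e(B)\ge hD(B,B')-2h\Delta.$$

Since $T_B\ge45t(B)$ and $T_{B'}\ge45t(B')$, part (a) gives $D(B,B')\ge u/2-[T_B(u)+T_{B'}(u)]/3$. With (b) and $h\le1$ we obtain

$$\Gamma_n(B,B')\ge hu/2-2h\Delta-T_B(u)-T_{B'}(u).$$

If $B$ does not beat $B'$, it follows that $hu/2\le2h\Delta+2T_B(u)$, and so $u\le C\Delta$ by (4). Also $P_n(B=0)\le C\Delta$ by (a). Therefore ${\rm rad}(\hat B)\le{\rm rad}(B)\le C\Delta$. One of $B,\hat B$ does not beat the other, whence $D_n(B,\hat B)\le C\Delta$.

Let $g_n^*$ be the function corresponding to $G_n^*$. Then

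$$G_n^*\triangle G^*\subseteq\{B=0\}\cup\{B=-g^*\}\cup\{\hat B=0\}\cup\{B\hat B=-1\}\cup\{\hat Bg_n^*=-1\}.$$

The first set has probability at most $\Delta$, and the second at most $\varphi(h)+e(B)/h$. The third and fourth have probability at most $C\Delta$ by (a), because $t(\hat B)\le C\Delta$. The last set is empty if $\hat B$ beats $\tilde g$. Otherwise it equals $\{\hat B\tilde g=-1\}$, its empirical measure is at most ${\rm rad}(\hat B)$, and (a) applies again. This proves (3).

Finally, if $\hat B$ beats $\tilde g$, then $R(\tilde G)-R(G_n^*)=\Gamma(\hat B,\tilde g)$, which is positive by (b). $\square$

PROOF OF COROLLARY 1 AND OF THE UPPER BOUNDS IN THEOREMS 1–3. To each class we attach at most $2(n+1)^2$ finite families of brackets, described below. The list $\mathcal B$ is the concatenation of all these families. A member of a family $\mathcal F$ receives the weight $\log|\mathcal F|+\log(2nN(n+1)^2)$. Thus $\alpha=1/n$, and the assertion about $R(G_n^*)$ follows.

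Let $\delta$ be of the order of the rate to be proved, and let $h=c_0\delta^{\kappa-1}$. Applying (A1) to $G=G^*\triangle\{|f|<h\}$ gives $c_0\varphi(h)^\kappa\le h\varphi(h)$, so $\varphi(h)\le\delta$. By (3) and (A2), it suffices to find a chain with

$$\lambda(B_K=0)\le C\delta,\qquad\lambda(B_K=-g^*)\le Ch\delta,\qquad t_0\le Ch^2\delta,\qquad V\le Ch\delta.\tag{5}$$

In all cases $\delta\le n^{-c}$, so the term $O(\log n)$ in the weights is absorbed by the entropy bounds.

*General classes.* The families are minimal $2^{-j}$-nets and, if $\sigma<\infty$, minimal systems of brackets of width at most $2^{-j}$, for $0\le j\le n$.

For $\delta=n^{-1/(2\kappa+\sigma-1)}$, take $K=0$ and a bracket that contains $G^*$ from the system with $2^{-j}\asymp\delta$. Then $t_0\le C\delta^{-\sigma}/n\le Ch^2\delta$, and (5) holds.

For $\delta=\tau_n$, put $r=n^{-1/(1+\rho)}$. In each case of (2) we have $r\le\delta^\kappa$ and $\delta\ge n^{-1/(2\kappa+\rho-1)}$. Take the chain of net elements nearest to $G^*$ at dyadic scales $\varepsilon_j$ decreasing from $\varepsilon_0\asymp\delta$ to $\varepsilon_K\asymp r$. Then $t_j\le C\varepsilon_j^{-\rho}/n$, and the first three conditions in (5) hold. Moreover,

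$$V\le Cn^{-1/2}\sum_j\varepsilon_j^{(1-\rho)/2}+Cr.$$

The sum is $O(\delta^{(1-\rho)/2})$, $O(\log n)$ or $O(r^{(1-\rho)/2})$ for $\rho<1$, $\rho=1$ or $\rho>1$, respectively. In each case $V\le C\delta^\kappa$.

*Bounded perimeter.* We again use nets. Divide $[0,1]^d$ into cubes of side $\varepsilon=2^{-j}$. For $G\in\mathcal G_{\rm per}$, let $G_\varepsilon$ be the union of the cubes that are at least half filled by $G$. By (F4), $\lambda(G\triangle G_\varepsilon)\le C\varepsilon$.

If exactly one of two adjacent cubes belongs to $G_\varepsilon$, then (F4) shows that $G$ has perimeter at least $c\varepsilon^{d-1}$ in the interior of their union. Hence there are at most $C\varepsilon^{1-d}$ such pairs, and they determine $G_\varepsilon$ up to complementation. Thus $H(\varepsilon)\le C\varepsilon^{1-d}\log(2/\varepsilon)$. The preceding argument, with $\rho=d-1$ and $n/\log n$ in place of $n$, gives the upper bound of Theorem 3.

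*Besov boundaries.* We use levelwise quantization, in the spirit of Birgé and Massart (2000). Let $b\in\Sigma_p(\gamma,L)$, let $b_j$ be the piecewise polynomials of (F3), and set $b_{-1}=0$. On each dyadic cube of side $2^{-j}$, expand $b_j-b_{j-1}$ in monomials rescaled to that cube. By equivalence of norms on polynomials, the $p$th powers of the absolute values of all the coefficients sum to at most $C2^{jm}2^{-j\gamma p}$.

Fix $k$, and put

$$\delta=2^{-k\gamma},\qquad q_j=\delta(1+|j-k|)^{-2},\qquad\theta_j=(2^{-j\gamma}/q_j)^p.$$

Round the coefficients at level $j$ toward zero to multiples of $q_j$. Call the resulting function $v_j$, and let $z_j$ be the vector of integer multipliers. Then

$$\|z_j\|_1\le\|z_j\|_p^p\le C2^{jm}\theta_j,\qquad\|v_j\|_1\le Cq_j\theta_j.$$

Put $\bar b_i=\sum_{j\le k+i}v_j$. Since $\sum_jq_j\le3\delta$, we have $\|\bar b_i-b_{k+i}\|_\infty\le C_1\delta$. Let $B_i$ equal $1$ where $x_d<\bar b_i(u)-(C_1+1)\delta$, equal $-1$ where $x_d\ge\bar b_i(u)+(C_1+1)\delta$, and vanish elsewhere. The families attached to $\mathcal G_{\gamma,p}$ are the sets $\mathcal F_{k,i}$, $0\le k,i\le n$, of all brackets $B_i$ obtained as $b$ varies.

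For $0<x<1$, the number of $z\in\mathbf Z^M$ with $\|z\|_1\le\theta M$ is at most $x^{-\theta M}[(1+x)/(1-x)]^M$. Taking $x=\theta/(1+\theta)$ bounds its logarithm by $M[\theta\log(1+1/\theta)+\log(1+2\theta)]$. So the logarithm of the number of possible $z_j$ is at most $C2^{jm}\min(1,\theta_j)(1+|j-k|)$.

Write $x_i=2^{-i\gamma p}$, $s=\rho/p$ and $a=2p+2$. Summing over $j\le k+i$ and using $\lambda(B_i\ne B_{i-1})\le2\|v_{k+i}\|_1$, we get

$$t_i\le Cn^{-1}\delta^{-\rho}(1+i)^ax_i^{-(s-1)_+},\qquad\lambda(B_i\ne B_{i-1})\le C\delta(1+i)^ax_i.$$

Stop the chain at the first $K$ with $x_K\le h$, so that $K=O(\log n)$ and $x_K\ge ch$. Clearly $\lambda(B_K=0)\le C\delta$, and

$$\lambda(B_K=-g^*)\le\int(|b-b_{k+K}|-\delta)_+\le\delta^{1-p}\|b-b_{k+K}\|_p^p\le Ch\delta.$$

With $\Xi=\sum_{i=0}^K(1+i)^ax_i^{\min(1,2-s)/2}\ge1$, we have

$$V\le C\,\Xi\sqrt{\delta^{1-\rho}/n}+C\,\Xi^2\delta^{-\rho}/(nh).$$

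Hence (5) holds as soon as $\Xi^2\le Cnh^2\delta^{1+\rho}$. If $s<2$, then $\Xi\le C$, and we choose $k$ with $\delta\asymp n^{-1/\beta}$. If $s\ge2$, then $\Xi\le Ch^{1-s/2}\log^{a+1}n$, and we choose $\delta\asymp(n^{-1}\log^{2a+2}n)^{1/\beta}$. $\square$

We turn to the lower bounds. Let $\mathcal Q(\mathcal G,\delta,h)$ be the set of $\pi$ such that $P_X=\lambda$, $G^*\in\mathcal G$, $|f|\ge h$ everywhere, and $|f|=1$ outside a set of measure at most $\delta$. Then

$$\mathcal Q(\mathcal G,\delta,h)\subseteq\mathcal P(\mathcal G,\kappa)\qquad\text{for }h=(2\delta)^{\kappa-1}.\tag{6}$$

Indeed, the integral of $|f|$ over a set of measure $u$ is at least $hu\ge u^\kappa$ if $u\le2\delta$, and at least $u/2$ otherwise. Unless stated otherwise, $h$ is as in (6).

The next two lemmas hold for general $h$. They give two ways of hiding holes in a set $S$ of measure $\delta$. We write $Q$ for the uniform distribution on $S$.

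LEMMA 2. *Let $h\le1/2$ and $\Lambda=6nh^2\delta$. Let $\{Z_\iota\}$ be a finite family of probability densities with respect to $Q$, with values in $\{0\}\cup[1,1/(2h)]$, with $Q(Z_\iota>0)\le1/2$ and with nonnegative covariances under $Q$. Suppose that, for independent uniform indices $\iota,\iota'$,*

$$E\exp\big(\Lambda\,{\rm Cov}_Q(Z_\iota,Z_{\iota'})\big)\le2.\tag{7}$$

*If $\mathcal G$ contains $\varnothing$ and all the sets $S\cap\{Z_\iota=0\}$, then the minimax risk over $\mathcal Q(\mathcal G,\delta,h)$ is at least $\delta/8$.*

For the second lemma, let $S$ be partitioned into cells $S_1,\dots,S_M$ of equal measure $v\in[2^{-d}/n,1/n]$. Suppose that each index $j$ has a set $N(j)\ni j$ of at most $k_0$ neighbours, the relation being symmetric. A *system of holes* is a family of sets $F(J)\subseteq S$, indexed by $J\subseteq\{1,\dots,M\}$ and increasing in $J$, such that

$$F(\varnothing)=\varnothing,\qquad S_j\subseteq F(\{j\}),\qquad F(J)\cap S_j=F(J\cap N(j))\cap S_j.$$

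LEMMA 3. *Fix $k_0$ and $c>0$, and let $h\le n^{-c}$. Suppose that $\mathcal G$ contains $\varnothing$ and all the sets $S\setminus F(J)$ with $|J|\le Mh\log^3n$. Then, for large $n$, the minimax risk over $\mathcal Q(\mathcal G,\delta,h)$ is at least $\delta/8$.*

PROOF OF THEOREM 1(ii). Put $\delta=\psi_n$ and $S=[0,1]^{d-1}\times[0,\delta)$. It is enough to construct a class $\mathcal G^{(n)}$ of subsets of $S$ that has minimax risk at least $c\delta$ and satisfies both entropy bounds for $\varepsilon<\delta$, with a constant independent of $n$.

To see this, let $\mathcal G$ be the union of the classes $\mathcal G^{(2^i)}$ over large $i$. Those with $\psi_{2^i}\le\varepsilon$ lie in a single bracket of width $\varepsilon$, and there are $O(\log(2/\varepsilon))$ others. So $\mathcal G$ has complexity bounds $(\rho,\sigma)$. The claim follows because $M_n$ is nonincreasing in $n$ and $\psi_{n'}\asymp\psi_n$ for $n\le n'\le2n$.

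*Case 1: $\rho<1$ or $\rho=\sigma=1$.* Here $\delta$ is of the order (1). Divide $S$ into $\lceil\delta^{-\rho}\rceil$ equal cells and take all their unions. The entropy bounds are clear, and (F2) applies.

*Case 2: $\rho>1$.* Define $K$ by $2^K\le1/(2h)<2^{K+1}$. The definition of $\psi_n$ gives

$$\Lambda\ge1,\qquad\Lambda2^K\le C(\delta2^{-K})^{-\rho},\qquad\Lambda\le C\delta^{-\sigma}\ \text{ if }\sigma<\infty.\tag{8}$$

Consider a rooted tree of depth $K$ in which each vertex of depth $j-1$ has $\lceil2\exp(\Lambda2^{j-1})\rceil$ children. The number $N_j$ of vertices of depth $j$ satisfies

$$2^j\exp(\Lambda(2^j-1))\le N_j\le\exp(3\Lambda2^j).$$

To the vertices other than the root attach subsets of $S$ that are independent under $Q$ and have probability $1/2$. Let $F_w$ be the intersection of these subsets along the path to the vertex $w$. For a leaf $\iota$ put $Z_\iota=2^KI_{F_\iota}$.

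If the paths to two leaves separate after depth $j$, the covariance is $2^j-1$; this includes equal leaves, with $j=K$. The left-hand side of (7) is therefore at most $\sum_{j=0}^KN_j^{-1}\exp(\Lambda(2^j-1))\le2$. So Lemma 2 applies to the class consisting of $\varnothing$ and the sets $S\setminus F_\iota$.

For $\varepsilon\ge\delta2^{-K}$, the pair $\{\varnothing,S\}$ is an $\varepsilon$-net. For smaller $\varepsilon$, counting the leaves gives $H(\varepsilon)\le C\Lambda2^K\le C\varepsilon^{-\rho}$ by (8).

Next, the brackets $(S\setminus F_w,S)$ with $w$ of depth $j$ have width $\delta2^{-j}$ and contain all the sets $S\setminus F_\iota$. Use the least $j\le K$ with $\delta2^{-j}\le\varepsilon$, or the sets themselves if there is no such $j$. For $\varepsilon<\delta$ and $\sigma<\infty$ this gives

$$H_B(\varepsilon)\le C\Lambda\delta/\varepsilon\le C\delta^{1-\sigma}/\varepsilon\le C\varepsilon^{-\sigma}.$$

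*Case 3: $\rho=1<\sigma$.* Now $\delta=\tau_n$. Put $a=\min(\sigma-1,\kappa-1)/4$ and $K=\lfloor a\log_2(1/\delta)\rfloor$. Then $K\asymp\log n$, $\Lambda/K^2\le C/\delta$ and $2^{2K}\le1/(2h)$.

For each $k$ with $K<k\le2K$, take $N_k=\lceil2K\exp(\Lambda2^k/K^2)\rceil$ sets $F_{k,i}\subseteq S$ of $Q$-probability $2^{-k}$, all these sets being independent. For $\iota=(i_k)$ let

$$Z_\iota=K^{-1}\sum_k2^kI_{F_{k,i_k}}.$$

The nonzero values of $Z_\iota$ lie in $[1,2^{2K}]$, and $Q(Z_\iota>0)\le2^{-K}$. The covariances equal $K^{-2}\sum_k(2^k-1)I(i_k=i_k')$. So the left-hand side of (7) is at most $(1+1/(2K))^K<2$, and Lemma 2 applies to the class consisting of $\varnothing$ and the sets $S\cap\{Z_\iota=0\}$.

We have $\log N_k\le C2^k/\delta$. Ignoring the holes with $\delta2^{-k}\le\varepsilon/2$ changes a set by at most $\varepsilon$ in measure. Summing $\log N_k$ over the remaining $k$ gives $H(\varepsilon)\le C/\varepsilon$. Summing over all $k$ gives $H_B(\varepsilon)\le C\delta^{-1-2a}$, which is at most $C\varepsilon^{-\sigma}$ for $\varepsilon<\delta$. $\square$

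PROOF OF THE LOWER BOUND IN THEOREM 2. First let $\delta$ be the rate (1). Divide $[0,1]^m$ into cubes of side $\lceil\delta^{-1/\gamma}\rceil^{-1}$, and place in each a rescaled copy of a fixed smooth bump, of height $c\delta$. For small $c$, the sum of any subfamily of the bumps belongs to $\Sigma_p(\gamma,L)$. Applying (F2) to the regions under the bumps gives $M_n\ge c\delta$. This settles the case $p\ge\rho/2$.

Now let $p<\rho/2$ and $\delta=c_1(n\log^{3\rho/p}n)^{-1/\beta}$. Divide $S=[0,1]^m\times[0,\delta)$ into columns $S_j$ whose bases are cubes of side $r=\lceil(n\delta)^{1/m}\rceil^{-1}$. Two columns are neighbours if their closures meet, so $k_0=3^m$.

Let $w_j$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to 1 on the base of $S_j$ and supported inside the concentric cube of side $3r$. Put

$$b_J=\delta\prod_{j\in J}(1-w_j),\qquad F(J)=S\setminus G_{b_J}.$$

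This is a system of holes. Let $|J|\le\theta M$, where $\theta=h\log^3n$. Then $\delta-b_J$ vanishes outside a set of measure $3^m\theta$, and its derivatives of order $l$ are bounded by $C\delta r^{-l}$. Consequently

$$\omega_l(b_J,t)_p\le C\delta\theta^{1/p}\min\{1,(t/r)^l\}\le C\delta\theta^{1/p}r^{-\gamma}t^\gamma.$$

We have $(\delta\theta^{1/p}r^{-\gamma})^\rho\le Cn\delta^{1+\rho}\theta^{\rho/p}\le Cc_1^\beta$. So $b_J\in\Sigma_p(\gamma,L)$ if $c_1$ is small, and Lemma 3 and (6) complete the proof. $\square$

PROOF OF THE LOWER BOUND IN THEOREM 3. Let $S$ be a cube of volume $\delta\ge1/n$, and divide each edge into $\lceil(n\delta)^{1/d}\rceil$ equal parts. Take $N(j)=\{j\}$ and $F(J)=\bigcup_{j\in J}S_j$. If $|J|\le Mh\log^3n$, the perimeter of $S\setminus F(J)$ is at most

$$2d\,\delta^{1-1/d}+4d\,h\delta\,n^{1/d}\log^3n.\tag{9}$$

For $\delta=(n^{-1/d}\log^{-4}n)^{1/\kappa}$ this tends to zero, and Lemma 3 and (6) give the result.

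The expression (9) is also eventually less than $L$ if $\delta$ is a small constant and $h=n^{-1/d}\log^{-4}n$. This proves the inconsistency statement in Section 4. $\square$

PROOF OF PROPOSITION 1. Take disjoint sets $W$ and $S$ of measures $r=n^{-1/(1+\rho)}$ and $\delta=(c_1r)^{1/\kappa}\ge r$, and put $h=(4\delta)^{\kappa-1}$. Let $k=\lceil c_2nr\rceil$. Let $F_j$, $j\le4^k$, be independent events of probability $1/2$ under the uniform distribution on $W$. The class $\mathcal G$ consists of $\varnothing$ and the sets $S\cup F_j$. It satisfies $H_B(\varepsilon)\le\log2$ for $\varepsilon\ge r$, and $H_B(\varepsilon)\le Cr^{-\rho}$ for all $\varepsilon$.

ERM maximizes $Z(G)=\sum_i\xi_iI(X_i\in G)$ over $\mathcal N$. We exhibit a distribution in $\mathcal Q(\mathcal G,2\delta,h)$ under which it errs on all of $S$ with probability at least $1/2$. If $\varnothing\notin\mathcal N$, take $f\equiv-1$. So assume that $\varnothing\in\mathcal N$. Note that $\sqrt n=o(nr)$ and $h\delta=4^{\kappa-1}c_1r$.

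Suppose that $S\cup F_i\notin\mathcal N$ for some $i$. Take $f=h$ on this set and $f=-1$ elsewhere. For $j\ne i$ we have $EZ(F_j)\le-nr/8$. By (F1) and a union bound, $\max_{j\ne i}Z(F_j)\le-nr/16$ with probability tending to 1, if $c_2<1$ is a small absolute constant. Also $E|Z(S)|\le nh\delta+\sqrt n$. By Markov's inequality, for small $c_1$ ERM selects $\varnothing$ with probability at least $1/2$.

Suppose now that $\mathcal N=\mathcal G$. Take $f=-h$ on $S\cup W$ and $f=-1$ elsewhere. With probability tending to 1, at least $k$ observations fall in $W$. Given their indices and labels, their memberships in the sets $F_j$ are independent fair bits. So, independently for each $j$ and with probability at least $2^{-k-1}$, the set $F_j$ classifies correctly the first $k$ of them and at least half of the rest. In that event $Z(F_j)\ge(k+Z(W))/2$, and it occurs for some $j$ with probability tending to 1. For small $c_1$ we have $E(|Z(S)|+|Z(W)|)\le k/8$. Hence ERM selects a nonempty set with probability at least $1/2$. $\square$

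**6. Proofs of the lemmas.**

PROOF OF LEMMA 1. Put $\xi=2Y-1$ and $U(B,B')=B\,I(BB'=-1)$. For a triple $(B,B',B'')$ in $\mathcal B'$, the function

$$W=U(B,B'')-U(B',B'')$$

has values in $\{-1,0,1\}$ and vanishes where $B=B'$. Let $t$ be the largest of $t(B),t(B'),t(B'')$. Apply (F1) with $x=8nt$ to the four variables $\xi W$, $|W|$, $I(B\ne B')$ and $I(B=0)$. Outside an event of probability $8e^{-8nt}$, each of their empirical means is within $4\sqrt{yt}+6t$ of its expectation, where $y$ is the second moment of the variable. If all three brackets are $\tilde g$, the variables vanish.

For $B\in\mathcal B$, at most $e^{\ell(B)}/2+1\le e^{\ell(B)}$ members of $\mathcal B'$ have weight at most $\ell(B)$. So $B$ has the largest weight in at most $3e^{2\ell(B)}$ triples. Since $e^{\ell(B)}\ge2$, the total probability of the exceptional events is at most $24\sum_Be^{-6\ell(B)}\le\alpha$.

Outside these events, (a) follows from $4\sqrt{yt}\le y/2+8t$ on taking $B''=B'$. In the same way $E|W|\le2P_n|W|+28t$, and hence

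$$\Big|\frac1n\sum_i\xi_iW(X_i)-E(\xi W)\Big|\le6\sqrt{tP_n|W|}+30t.\tag{10}$$

To prove (b), take chains $(B_j)$ and $(B_j')$ ending at $B$ and $B'$. For $\tilde g$ we use the sequence consisting of $\tilde g$ alone. By antisymmetry we may assume that $t_0'\le t_0$. Let $i$ be the last index with $t_i'\le t_0$.

Pass from $(B_0,B_i')$ to $(B,B')$ by making the remaining steps of the two chains one at a time, in nondecreasing order of their values $t_j$ or $t_j'$. A step with value $t$ has $t\ge t_0$, and it involves three brackets of weight at most $nt$. Let $\mu$ denote the empirical measure of the set on which the step changes a bracket. Then $D_n(B_0,B_i')\le u+\sum\mu$, where the sum is over the steps. Applying (10) to the initial pair and to each step gives

$$|\Gamma_n(B,B')-\Gamma(B,B')|\le6\sqrt{t_0u}+30t_0+\sum\big(12\sqrt{t\mu}+30t\big).$$

Taking the infimum over both chains proves (b). $\square$

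For Lemmas 2 and 3 we use the following reduction. Suppose that $G^*=\varnothing$ under one prior, that $\lambda(G^*)\ge\delta/2$ under another, and that the two laws of the sample are within $1/2$ in total variation. The losses of an estimator $\hat G$ are at least $\lambda(\hat G)$ and $(\delta/2-\lambda(\hat G))_+$, respectively. So its two average risks sum to at least $\delta/4$, and the minimax risk is at least $\delta/8$.

PROOF OF LEMMA 2. On $S$ put $f_0=-h$ and $f_\iota=h(1-2Z_\iota)$, and let both equal $-1$ outside $S$. These functions define members of $\mathcal Q(\mathcal G,\delta,h)$, with Bayes sets $\varnothing$ and $S\cap\{Z_\iota=0\}$. The likelihood ratios $\mathcal L_\iota$ of the sample with respect to $f_0$ satisfy

$$E_0(\mathcal L_\iota\mathcal L_{\iota'})=\Big(1+\frac{4h^2\delta}{1-h^2}{\rm Cov}_Q(Z_\iota,Z_{\iota'})\Big)^n\le\exp\big(\Lambda\,{\rm Cov}_Q(Z_\iota,Z_{\iota'})\big).$$

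By (7), the $\chi^2$ divergence of the uniform mixture from the law under $f_0$ is at most 1. Hence their total variation distance is at most $1/2$. $\square$

PROOF OF LEMMA 3. We use priors with matching moments, obtained by duality as in Lepski, Nemirovski and Spokoiny (1999). Put $K=\lceil\log n\rceil$, $a=1/(8K^2)$ and $h'=3^{k_0}h$. For large $n$ we have $2h'\le a^{k_0}$.

*Step 1: two measures.* Let $P$ be a polynomial of degree at most $K$. Let $A_1$ and $A_2$ be the maxima of $|P|$ on $[-1,h']$ and on $[-1,-a]$. By Markov's inequality for polynomials, $|P'|\le2K^2A_1$ on $[-1,h']$. Since $a+h'\le1/(4K^2)$, we get $A_1\le A_2+A_1/2$. Therefore

$$|P(h')-P(-h')|\le8K^2h'A_2.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu=\mu_+-\mu_-$ on $[-1,-a]$, of total variation at most $8K^2h'$, such that $P(h')-P(-h')=\int P\,d\mu$ for all such $P$. Taking $P=1$ shows that $\mu_+$ and $\mu_-$ have equal mass.

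Add a unit mass at $-h'$ to $\mu_+$, add a unit mass at $h'$ to $\mu_-$, and normalize. We obtain probability measures $\nu_0$ on $[-1,-h']$ and $\nu_1$ on $[-1,-a]\cup\{h'\}$. They have the same moments up to order $K$, and $\nu_1([-1,-a])\le4K^2h'$.

*Step 2: the regression functions.* Let $z=(z_1,\dots,z_M)$ have independent coordinates with common law $\nu_0$ or $\nu_1$. Put $f_z=-1$ outside $S$, and

$$f_z(x)=3^{-k_0}\Big[z_j-\sum_{J\subseteq N(j):\,x\in F(J)}\ \prod_{i\in J}(h'-z_i)\Big],\qquad x\in S_j.$$

The factors lie in $[0,2]$ and $J=\varnothing$ does not occur, so $|f_z|\le1$. Under $\nu_0$ we have $f_z\le-h$, and the Bayes set is empty.

Under $\nu_1$, let $J_z=\{i:z_i\ne h'\}$, and take $x\in S_j$. If $x\notin F(J_z)$, then $z_j=h'$. By monotonicity, no $J$ in the sum is contained in $J_z$, so every product vanishes and $f_z(x)=h$. If $x\in F(J_z)$, the term with $J=J_z\cap N(j)$ is at least $a^{k_0}\ge2h'$, so $f_z(x)\le-h$. Thus $|f_z|\ge h$, and the Bayes set is exactly $S\setminus F(J_z)$.

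*Step 3: comparison of the mixtures.* Given the $X_i$, the probability of a sequence of labels is $\prod_i(1+\xi_if_z(X_i))/2$. Each factor is affine in $z_j$, and depends on $z_j$ only if $X_i$ lies in a cell with index in $N(j)$. Suppose that every such neighbourhood contains at most $K$ observations. Then the product has degree at most $K$ in each $z_j$, and its expectations under the two priors coincide. The probability of the opposite event is at most $Mk_0^K/K!$, which tends to zero because $M\le2^dn$.

Finally, condition the second prior on the event $|J_z|\le Mh\log^3n$. By Markov's inequality this event has probability tending to 1, so the two mixtures remain within $o(1)$ in total variation. Both priors are now supported on $\mathcal Q(\mathcal G,\delta,h)$. Under the second, $\lambda(F(J_z))\le k_0|J_z|v\le\delta/2$, and the reduction applies. $\square$

## APPENDIX

We collect the standard facts used above.

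(F1) *Bernstein's inequality.* If $Z_1,\dots,Z_n$ are i.i.d. with $|Z_1|\le1$ and $EZ_1^2=y$, then for $x>0$,

$$P\Big(\Big|\frac1n\sum_iZ_i-EZ_1\Big|>\sqrt{\frac{2yx}n}+\frac{2x}{3n}\Big)\le2e^{-x}.$$

(F2) *A case of Assouad's lemma* [Tsybakov (2009), Theorem 2.12]. Let $P_X=\lambda$ and $h\le1/2$, and let $S$ be divided into $M$ cells of equal measure. Consider the $2^M$ functions $f$ that equal $h$ or $-h$ on each cell and $-1$ outside $S$. If $nh^2\lambda(S)/M\le C$, the minimax risk in $d_\triangle$ over this family is at least $c\lambda(S)$, where $c>0$ depends only on $C$.

(F3) *Piecewise polynomial approximation* [DeVore and Popov (1988)]. For $b\in L_p([0,1]^m)$ and $j\ge0$ there is a function $b_j$, polynomial of degree less than $l$ in each variable on each dyadic cube of side $2^{-j}$, such that $\|b-b_j\|_p\le C\omega_l(b,2^{-j})_p$. The constant depends only on $m,l,p$.

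(F4) *Poincaré inequality for sets* [Ambrosio, Fusco and Pallara (2000), Chapter 3]. Let $O$ be an open cube of side $\varepsilon$, or the interior of the union of two closed such cubes with a common face. Then $\min\{\lambda(G\cap O),\lambda(O\setminus G)\}\le C\varepsilon\,{\rm Per}(G;O)$, where $C$ depends only on $d$.

## REFERENCES

AMBROSIO, L., FUSCO, N. and PALLARA, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford Univ. Press.

AUDIBERT, J.-Y. (2004). Classification under polynomial entropy and margin assumptions and randomized estimators. Preprint, Laboratoire de Probabilités et Modèles Aléatoires, Univ. Paris 6/7.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

BIRGÉ, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

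BIRGÉ, L. and MASSART, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

BIRGÉ, L. and MASSART, P. (2000). An adaptive compression algorithm in Besov spaces. *Constr. Approx.* **16** 1–36.

BOUSQUET, O. and ZHIVOTOVSKIY, N. (2021). Fast classification rates without standard margin assumptions. *Inf. Inference* **10** 1389–1421.

DEVORE, R. A. and POPOV, V. A. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* **305** 397–414.

GLOBUS-HARRIS, I., KEARNS, M. and ROTH, A. (2022). An algorithmic framework for bias bounties. In *Proc. ACM Conference on Fairness, Accountability, and Transparency.*

HAN, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* **49** 2642–2671.

HANNEKE, S., WANG, H. and XU, M. (2026). Optimal learning under Tsybakov noise. arXiv:2608.08416.

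KOLTCHINSKII, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* **34** 2593–2656.

KOROSTELEV, A. P. and TSYBAKOV, A. B. (1993). *Minimax Theory of Image Reconstruction. Lecture Notes in Statist.* **82**. Springer, New York.

LECUÉ, G. (2007). Simultaneous adaptation to the margin and to complexity in classification. *Ann. Statist.* **35** 1698–1721.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

MAMMEN, E. and TSYBAKOV, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27** 1808–1829.

MOITRA, A., PERRY, W. and WEIN, A. S. (2016). How robust are reconstruction thresholds for community detection? In *Proc. 48th ACM Symposium on Theory of Computing.*

SCOTT, C. and NOWAK, R. D. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inform. Theory* **52** 1335–1353.

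TSYBAKOV, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Ann. Statist.* **32** 135–166.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

TSYBAKOV, A. B. and VAN DE GEER, S. A. (2005). Square root penalty: Adaptation to the margin in classification and in edge estimation. *Ann. Statist.* **33** 1203–1224.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
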